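\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\overline B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random Open-Loop Riemannian Frank--Wolfe:\\ Rates of Arbitrary Order without Error Bounds}
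\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the Riemannian Frank--Wolfe method can approach an interior optimizer when all step sizes are fixed before the run. The known fast rates require a H\"olderian error bound. With exponent $\theta<1/2$, they are $O(k^{-1/(1-\theta)})$ for open-loop steps and $O(k^{-1/(1-2\theta)})$ for the feedback short step. In each fixed dimension and for every $p$, we construct a random open-loop schedule of order $p$ that needs no error bound. For every smooth geodesically convex objective, and every feasible set sufficiently close to a ball centered near the solution set, the smallest Frank--Wolfe gap among the latest half of the iterates is almost surely $O(k^{-p})$. In the limiting case of normalized gradient descent, step lengths drawn in advance give accuracy $\epsilon$ after a number of iterations that is polylogarithmic in $1/\epsilon$, whereas exact line search can need $\Omega(1/\epsilon)$ in the plane. A condition on the shape of the feasible set is necessary: on a trapezoid with an interior optimizer, no step-size rule improves on the short-step exponent.
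\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization, Frank--Wolfe method, open-loop step sizes, normalized gradient descent, self-contracted curves

\noindent\textbf{MSC Classification:} 90C25, 90C60, 53C22

\section{Introduction}

The problem studied here is the minimization of a smooth geodesically convex function over a compact convex subset of an $n$-dimensional Riemannian manifold. The Riemannian Frank--Wolfe method (RFW) of Weber and Sra \cite{WS} follows the geodesic supplied by a linear oracle, so its only free parameter is the step size. A rule is \emph{open loop} if all step sizes are fixed before the run \cite{DH}.

Wirth et al.\ \cite{WKP,WPP} showed that Euclidean open-loop rules can improve on the general $O(1/k)$ rate, and Chen \cite{Chen} obtained such rates on manifolds. At an interior optimizer satisfying a H\"olderian error bound (HEB) with exponent $\theta$, the schedule $a/(k+a)$ with $a>2$ gives $O(k^{-1/(1-\theta)})$. The short step, which uses the current gap, gives $O(k^{-1/(1-2\theta)})$ for $\theta<1/2$. For $\theta=1/2$ it converges linearly, as in \cite{GM}. Chen also obtained rates of arbitrary order from the scaling inequality of \cite{Scieur}, but only when the gradient is bounded away from zero, which excludes interior optimizers. In the interior, these open-loop rates are thus slower than the feedback rates, and both exponents tend to one as the error bound weakens. This raises two questions. Can a predetermined schedule be faster than feedback there? Is an error bound needed at all?

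Our main result, Theorem~\ref{thm:rfw}, gives the rate $O(k^{-p})$ for any prescribed $p$, with an unmodified RFW update and no error bound. The steps are drawn at random before the run, independently of the objective. The feasible set must be nearly round about the solution set, with a tolerance that depends on $p$ and on the ambient geometry. The tolerance depends neither on the objective nor on the accuracy. On the same class of problems, the exponent of the short step can be arbitrarily close to one.

The result follows from Theorem~\ref{thm:main}, which covers every method whose direction is close to the normalized negative gradient. For exact directions, the iteration count is polylogarithmic in the accuracy (Corollary~\ref{cor:polylog}). Such a dependence is usually associated with cutting planes and recursive bisection \cite{NY,BZJ}. Here it is attained by a method that stores one point, sees only the direction of the gradient, and never adapts its steps. In the other direction, Theorem~\ref{thm:lower} shows that under the hypotheses of \cite{Chen} alone, both exponents $1/(1-\theta)$ and $1/(1-2\theta)$ are sharp. The shape of the feasible set, which enters those bounds only through constants, therefore affects the attainable exponent.

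Geometrically decreasing lengths for normalized steps are classical \cite{Goffin}, and their complexity is polynomial in a condition number. Long steps \cite{AP,GSW} give dimension-free polynomial speedups for ordinary gradient descent, as do random steps for separable objectives \cite{APrandom}. The idea of nesting short relaxing steps between long steps appears in projective integration \cite{GK} and in the big-step-little-step method \cite{Kelner}, which treats sums of non-interacting well-conditioned functions. No such decomposition is assumed here. Our schedule takes successively smaller steps, stops at a random time, and tries one long step. An induction on the dimension shows that the iterates then travel at a definite speed until the gradient is small. The proof uses a perturbed version of the length bound for self-contracted curves \cite{MP,DDDL}.

The guarantees concern the best iterate, which the observed gap identifies. Their dependence on $n$ is very large, and some dependence is unavoidable by the lower bounds of \cite{NY}. We do not propose the schedule as a practical one. Table~\ref{tab} compares the results.

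\begin{table}[ht]
\centering\footnotesize
\caption{Rates for smooth convex objectives, with $\theta<1/2$. The two new upper bounds are for fixed dimension and for the best iterate. The second of them is for a prescribed horizon.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Step rule & Additional conditions & Rate\\
\midrule
RFW \cite{WS} & $2/(k+2)$ & none & $O(1/k)$\\
FW \cite{WKP}, RFW \cite{Chen} & $a/(k+a)$ & HEB; interior optimizer & $O(k^{-1/(1-\theta)})$\\
RFW \cite{Chen} & short step & HEB; interior optimizer & $O(k^{-1/(1-2\theta)})$\\
RFW \cite{Chen} & $a/(k+a)$ & set scaling; nonzero gradient & $O(k^{-a})$\\
\midrule
RFW (this paper) & random open loop & $\rho_p$-round problem & $O(k^{-p})$, any $p$\\
Normalized gradient (this paper) & random open loop & unconstrained problem & $\exp(-ck^{1/A_n})$\\
FW (this paper) & any rule & HEB; a trapezoid & $\Omega(k^{-1/(1-2\theta)})$\\
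\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:schedule} constructs the schedule and analyzes it in a flat model. Section~\ref{sec:rates} proves the rates on manifolds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusion} lists open questions, and Appendix~\ref{app} contains the length lemma.

\section{Problem setting and the Riemannian Frank--Wolfe oracle}
\label{sec:setting}

Let $\M$ be a connected complete Riemannian manifold of dimension $n$. Fix a closed ball $\mathcal B=\B(o,R_0)$ on which the injectivity radius exceeds $2R_0$, and such that $\B(o,R)$ is geodesically convex for all $R\le R_0$. Every ball in a Hadamard manifold qualifies, as does every ball of radius less than $\pi/2$ in the unit sphere. A constant is called \emph{geometric} if it depends only on $\mathcal B$, including its dimension.

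Write $\Gamma_x^y$ for parallel transport along the minimizing geodesic from $x$ to $y$. There is a geometric constant $G$ such that, for $x,y,z\in\mathcal B$,
\begin{equation}
\begin{aligned}
\|\Log_zy-\Log_zx-\Gamma_x^z\Log_xy\|&\le G\dist(z,x)\dist(x,y),\\
\|\Gamma_y^z-\Gamma_x^z\Gamma_y^x\|&\le G\dist(z,x).
\end{aligned}
\label{eq:chart}
\end{equation}
Indeed, the expressions inside the norms are smooth on the compact set $\mathcal B^3$. Both vanish when $z=x$, and the first also vanishes when $y=x$. Compactness also gives a geometric upper bound $\zeta\ge1$ for the Hessians of $\frac12\dist(\cdot,y)^2$ on $\mathcal B$, for $y\in\mathcal B$.

\begin{assumption}[Convexity and smoothness]
\label{ass}
The set $\X\subseteq\mathcal B$ is compact and geodesically convex. The function $f$ is differentiable near $\X$ and geodesically convex on $\X$, and for some $L>0$,
\[
\|\grad f(x)-\Gamma_y^x\grad f(y)\|\le L\dist(x,y),\qquad x,y\in\X .
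\]
\end{assumption}

Let $\X^\star$ be the set of minimizers of $f$ on $\X$, let $h=f-\min_\X f$, and let $D=\diam\X$. Given $\eta_k\in[0,1]$, RFW computes
\[
v_k\in\operatorname*{arg\,min}_{v\in\Log_{x_k}\X}\ip{\grad f(x_k)}{v},\qquad
g_k=-\ip{\grad f(x_k)}{v_k},\qquad x_{k+1}=\Exp_{x_k}(\eta_kv_k).
\]
Ties may be resolved by any rule that depends only on the past of the run. The gap satisfies $h(x_k)\le g_k\le D\|\grad f(x_k)\|$. We use the standard bound \cite{WS} in the form of \cite[Theorem~3.3]{Chen}: from any $x_0\in\X$, the steps $\eta_k=2/(k+2)$ give
\begin{equation}
h(x_k)\le 2LD^2/(k+1),\qquad k\ge1.
\label{eq:baseline}
\end{equation}

\begin{definition}[Round problems]
Let $0<\rho\le1/8$. The problem is \emph{$\rho$-round} if, for some $R\le R_0$,
\[
\B(o,(1-\rho)R)\subseteq\X\subseteq\B(o,R)
\qquad\text{and}\qquad \dist(o,x^\star)<\rho R\quad\text{for all }x^\star\in\X^\star .
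\]
\end{definition}

The set $\X$ may be a polytope, and the optimizer need not be unique. In Euclidean space the balls may be replaced by homothetic concentric ellipsoids, because the method is affine invariant.

\begin{lemma}
\label{lem:round}
In a $\rho$-round problem, if $x_k\in\B(o,6\rho R)$ and $\grad f(x_k)\ne0$, then
\[
\Bigl\|\frac{v_k}{R}+\frac{\grad f(x_k)}{\|\grad f(x_k)\|}\Bigr\|\le6\sqrt\rho .
\]
\end{lemma}

\begin{proof}
Let $u$ be the normalized negative gradient and $w=v_k/R$. The set $\Log_{x_k}\X$ lies between the tangent balls of radii $(1-7\rho)R$ and $(1+6\rho)R$. Hence $\ip wu\ge1-7\rho$ and $\|w\|\le1+6\rho$, so $\|w-u\|^2\le26\rho+36\rho^2\le36\rho$.
\end{proof}

\section{Descent with random open-loop step sizes}
\label{sec:schedule}

\subsection{A flat model}

In this section $|\cdot|$ is the Euclidean norm, and $P_W$ is the orthogonal projection onto a subspace $W$. Fix $\beta\in[0,1]$ and $\delta>0$. Let $\Omega\subseteq\R^n$ and $f:\Omega\to\R$, and for $x\in\Omega$ let $u(x)$ be a unit vector or zero. The zeros of $u$ will represent points of sufficient accuracy. Assume that, for $x,y\in\Omega$,
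\begin{align}
f(y)\le f(x)&\ \Longrightarrow\ \ip{u(x)}{y-x}\ge-\beta|y-x|,\label{eq:D1}\\
|x-y|\le\delta,\ u(x)\ne0,\ u(y)\ne0&\ \Longrightarrow\ |u(x)-u(y)|\le\beta.\label{eq:D2}
\end{align}

A \emph{schedule} is a finite list $(s_0,\dots,s_{N-1})$ of positive steps, and its \emph{length} is their sum. A \emph{descent rule of range $\ell$} assigns to each schedule of length at most $\ell$ a trajectory $x_0,\dots,x_N\in\Omega$ such that $x_k$ depends only on $s_0,\dots,s_{k-1}$ and
\begin{equation}
|x_{k+1}-x_k-s_ku(x_k)|\le\beta s_k .
\label{eq:D3}
\end{equation}
Fixing an initial part of the schedule leaves a descent rule for the remaining part. By the length of a trajectory we mean the length of its schedule. Set $\tau_W(x)=|P_{W^\perp}u(x)|$ if $u(x)\ne0$, and $\tau_W(x)=1$ otherwise. We measure a trajectory by
\[
T_W:=\sum_{k<N}s_k\tau_W(x_k),\qquad \Delta:=\diam\{x_0,\dots,x_N\}.
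\]

If $f(y)\le f(x_k)$, then \eqref{eq:D1} and \eqref{eq:D3} give $|x_{k+1}-y|^2\le(|x_k-y|+2\beta s_k)^2+4s_k^2$. For $A,B\ge0$ we have $(A+B)^2+4s^2\le(\sqrt{A^2+4s^2}+B)^2$. Induction therefore yields
\[
|x_k-y|\le\Bigl(|x_i-y|^2+4\sum_{i\le j<k}s_j^2\Bigr)^{1/2}+2\beta\sum_{i\le j<k}s_j
\]
whenever $f(y)\le f(x_j)$ for $i\le j<k$. If the trajectory has length $\Lambda$, its steps are at most $\sigma^2\Lambda$, and $\beta\le\sigma$, this implies
\begin{equation}
|x_k-y|\le|x_i-y|+4\sigma\Lambda .
\label{eq:fejer}
\end{equation}

Each of the next two elementary facts is used twice.

\begin{lemma}
\label{lem:elem}
\textup{(a)} Let $y,q,a\in\R^n$ and $0<\gamma\le1$. Suppose that $P_W(y-q)=0$, or $y=a$, or the unit vectors along $P_W(y-q)$ and $y-a$ are at least $\gamma$ apart. Then
\[
|y-q|\le\tfrac3\gamma\bigl(|a-q|+|P_{W^\perp}(y-q)|\bigr).
\]
\textup{(b)} Let $q$ be one of the points $x_0,\dots,x_N$ of a metric space. If $\dist(x_k,q)\le\dist(x_i,q)+\omega$ for all $i\le k$, then these points have diameter at most $2\dist(x_0,x_N)+4\omega$.
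\end{lemma}

\begin{proof}
The first two cases of (a) are immediate. In the third, the inequality $\bigl|\,\xi/|\xi|-\xi'/|\xi'|\,\bigr|\le2|\xi-\xi'|/|\xi|$ gives $\gamma|P_W(y-q)|\le2(|a-q|+|P_{W^\perp}(y-q)|)$, and the claim follows. In (b) we have $\dist(x_N,q)\le\omega$, so every point is within $\dist(x_0,x_N)+2\omega$ of $q$.
\end{proof}

Motion at a small scale accumulates to motion at a large scale. It is essential below that the constant does not depend on the ratio of the two scales.

\begin{lemma}
\label{lem:pieces}
There is an integer $K\ge1$, depending only on $n$, with the following property. Let a trajectory of length $\Lambda$ consist of $m$ consecutive pieces of length $\Lambda/m$, with diameters $\Delta_1,\dots,\Delta_m$. If $\beta\le\sigma$ and all steps are at most $\sigma^2\Lambda/m$, then
\[
\sum_{i=1}^m\Delta_i\le K(\Delta+\sigma\Lambda).
\]
\end{lemma}

\begin{proof}
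Put $\omega=4\sigma\Lambda/m$ and $z_0=x_0$. Let $z_i$ minimize $f$ over the iterates of piece $i$, including both endpoints. By \eqref{eq:fejer}, piece $i$ ends within $\omega$ of $z_i$. It therefore starts within $\omega$ of $z_{i-1}$. Applying \eqref{eq:fejer} again, every iterate $x$ of piece $i$ satisfies
\[
|x-y|\le|z_{i-1}-y|+2\omega\qquad\text{whenever }f(y)\le f(z_i).
\]
Taking $y=z_i$ gives $\Delta_i\le2|z_i-z_{i-1}|+4\omega$. Taking $x=z_i$ shows that Lemma~\ref{lem:length} applies to $(z_i)$ with levels $f(z_i)$ and error $2\omega$. Summation proves the claim.
\end{proof}

\begin{definition}[Trapped points]
Fix a subspace $W\ne\{0\}$ and $\gamma\in(0,1]$. A point $x\in\Omega$ is \emph{$r$-trapped} if, for every unit vector $e\in W$, there is a \emph{witness} $a\in\Omega$ with $|a-x|\le2r$ and $\ip{u(a)}{e}<-\gamma$.
\end{definition}

\begin{lemma}
\label{lem:trap}
Suppose that $\beta\le\gamma/2$.

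\noindent\textup{(a)} If $4r\le\delta$, no point is $r$-trapped.

\noindent\textup{(b)} Let $\beta\le\sigma\le1$. A trajectory of length $\Lambda$ with steps at most $\sigma^2\Lambda$ that starts at an $r$-trapped point satisfies $\Delta\le\frac{72}{\gamma}(r+T_W+\sigma\Lambda)$.
\end{lemma}

\begin{proof}
Witnesses for $e$ and $-e$ are within $4r$ of each other. Their directions are nonzero and differ by more than $2\gamma$. Thus (a) follows from \eqref{eq:D2}.

For (b), finitely many witnesses suffice, because the unit sphere of $W$ is compact. Let $q$ minimize $f$ among them. Suppose that $f(x_k)\le f(q)$, and let $a$ be a witness for the unit vector along $P_W(x_k-q)$, or $a=q$ if this projection vanishes. By \eqref{eq:D1}, $\ip{u(a)}{x_k-a}\ge-\frac\gamma2|x_k-a|$. Hence Lemma~\ref{lem:elem}(a) applies with $\gamma/2$. Since $|a-q|\le4r$ and $|P_{W^\perp}(x_k-q)|\le2r+T_W+\beta\Lambda$, we obtain
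\[
|x_k-q|\le\tfrac6\gamma(6r+T_W+\sigma\Lambda).
\]
The point $x_0$ satisfies this bound as well. For any other iterate, go back to the last iterate with value at most $f(q)$, or to $x_0$ if there is none. One step followed by \eqref{eq:fejer} increases the distance to $q$ by at most $2\sigma^2\Lambda+4\sigma\Lambda$. All iterates are therefore within $\frac{36}\gamma(r+T_W+\sigma\Lambda)$ of $q$.
\end{proof}

\subsection{The schedule and its speed}

Fix integers $J,Q\ge2$, the number of scales and the ratio between consecutive scales. With $K$ from Lemma~\ref{lem:pieces}, define
\begin{equation}
\nu_0=1,\qquad M_d=7000KJ/\nu_{d-1}^2,\qquad \nu_d=M_d^{-7}\qquad(1\le d\le n).
\label{eq:params}
\end{equation}
We construct random schedules $\mathsf B_0,\dots,\mathsf B_n$ of length one, called \emph{blocks}. The block $\mathsf B_0$ is a single step. Write $\mathsf B_d[m,\ell]$ for the concatenation of $m$ independent copies of $\mathsf B_d$, each scaled to length $\ell/m$.

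\begin{algorithm}[ht]
\caption{Drawing the block $\mathsf B_d$, $d\ge1$}
Put $M=M_d$ and $r_j=Q^{-j}/(4M)$. An \emph{$r$-piece} is an independent copy of $\mathsf B_{d-1}[M^4,r]$.
\begin{enumerate}
\item With probability $1/2$, output one $r_0$-piece and go to line 6.
\item For $j=1,\dots,J$, draw \emph{stage $j$}, a list of $MQ$ many $r_j$-pieces, and a uniform index $I_j\in\{0,\dots,MQ-1\}$. Draw a uniform index $j^*\in\{1,\dots,J\}$.
\item For $j=1,\dots,j^*-1$, output the first $I_j$ pieces of stage $j$.
\item Select one step of stage $j^*$ with probability proportional to its size, and output the steps of that stage that precede it.
\item Output one \emph{probe} step of size $r_0/M^4$.
\item Output $4M^5$ equal steps that bring the total length to one.
\end{enumerate}
\end{algorithm}

Stage $j$ has length $Mr_{j-1}$, so all stages together have length at most $1/2$. Every step of the block is at most $r_0/M^4$. If $N_d$ denotes the maximal number of steps in $\mathsf B_d$, then
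\[
N_d\le JM^5QN_{d-1}+1+4M^5\le M^7QN_{d-1}.
\]
Since $M_d=(7000KJ)^{(14^d-1)/13}$, it follows that
\begin{equation}
\nu_n\ge\nu:=(7000KJ)^{-14^n},\qquad N_n\le Q^n/\nu .
\label{eq:size}
\end{equation}
Note that $\nu$ does not depend on $Q$.

\begin{proposition}[Speed of the random schedule]
\label{prop:speed}
Let $0\le d\le n$, $\beta\le\nu_d$, $\ell\le Q^J\delta$, and $m\ge1$. For every descent rule of range $\ell$ and every subspace $W$ of dimension $d$, the trajectory generated by $\mathsf B_d[m,\ell]$ satisfies
\[
\E[T_W+\Delta]\ge\nu_d\,\ell .
\]
\end{proposition}

\begin{proof}
For $d=0$ we have $\tau_W\equiv1$, so $T_W=\ell$. Let $d\ge1$ and assume the result for $d-1$. Write $M=M_d$, $\mu=\nu_{d-1}$, and $\sigma=M^{-2}$. Define trapped points with respect to $W$ and $\gamma=\mu/8$. By \eqref{eq:params}, $\beta\le\min\{\sigma,\gamma/2\}$. After scaling, $r_j=Q^{-j}\ell/(4Mm)$, so $4r_J\le\delta$. The steps of an $r$-piece are at most $\sigma^2r$.

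\emph{Step 1: a piece that starts at an untrapped point.}
Let $r\le r_0$, and suppose that an $r$-piece starts at a point that is not $r$-trapped. Its iterates stay within $2r$ of that point. Hence there is a unit vector $e\in W$, independent of the piece, with $\ip{u(x_k)}e\ge-\gamma$ for all of them. By \eqref{eq:D3},
\[
\sum_ks_k|\ip{u(x_k)}e|\le\sum_ks_k\ip{u(x_k)}e+2\gamma r\le\Delta+(2\gamma+\beta)r .
\]
For $W'=W\cap e^\perp$ this gives $T_{W'}\le T_W+\Delta+\mu r/2$. The induction hypothesis for $W'$ then shows that this piece satisfies
\begin{equation}
\E[T_W+\Delta]\ge\mu r/4 .
\label{eq:untrapped}
\end{equation}

\emph{Step 2: a block that starts at a trapped point.}
Suppose that a block starts at an $r_0$-trapped point $X_0$, and condition on executing lines 2--5. Let $X_j$ be the point reached by running the first $I_1$ pieces of stage $1$, and so on, up to the first $I_j$ pieces of stage $j$. The descent rule defines $X_j$ regardless of the value of $j^*$. Let $\mathcal A_j$ be the event that $X_{j-1}$ is $r_{j-1}$-trapped, and put
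\[
\pi_j=\Prob(\mathcal A_j\text{ holds and }X_j\text{ is not }r_j\text{-trapped}).
\]
The point $X_0$ is $r_0$-trapped, whereas $X_J$ is not $r_J$-trapped by Lemma~\ref{lem:trap}(a). Thus $\sum_j\pi_j\ge1$.

Consider the trajectory obtained by running all of stage $j$ from $X_{j-1}$. Let $\Lambda_j=Mr_{j-1}$ be its length, $T_j$ its value of $T_W$, and $\Delta_{j,i}$ the diameters of its pieces. The point $X_j$ is the start of a uniformly chosen piece, and each piece is independent of everything before it. Summing \eqref{eq:untrapped} over the pieces gives
\[
\E\Bigl[\mathbf 1_{\mathcal A_j}\Bigl(T_j+\sum_i\Delta_{j,i}\Bigr)\Bigr]\ge MQ\,\pi_j\,\frac{\mu r_j}4=\frac{\pi_j\mu\Lambda_j}4 .
\]
On $\mathcal A_j$, Lemmas~\ref{lem:pieces} and~\ref{lem:trap}(b) give
\[
T_j+\sum_i\Delta_{j,i}\le T_j+K\Bigl(\frac{576}\mu(r_{j-1}+T_j+\sigma\Lambda_j)+\sigma\Lambda_j\Bigr)
\le\frac{577K}\mu\Bigl(T_j+\frac{2\Lambda_j}M\Bigr).
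\]
Therefore $\E T_j/\Lambda_j\ge\pi_j\mu^2/(2308K)-2/M$.

Let $Y$ be the point from which the probe step is taken. An iterate depends only on the steps before it, so line 4 and \eqref{eq:params} yield
\[
\E\,\tau_W(Y)=\frac1J\sum_{j=1}^J\frac{\E T_j}{\Lambda_j}\ge\frac{\mu^2}{2308KJ}-\frac2M\ge\frac1M .
\]
Including the probability $1/2$ from line 1, the probe step contributes at least $r_0/(2M^5)$ to $\E T_W$.

\emph{Step 3: concatenation.}
Suppose that the expected number of blocks starting at an $r_0$-trapped point is at least $m/2$. Then Step 2 gives $\E T_W\ge mr_0/(4M^5)=\ell/(16M^6)$.

Otherwise, at least $m/2$ blocks in expectation start at a point that is not $r_0$-trapped. Each begins with an $r_0$-piece with probability $1/2$. If $\Delta_i$ is the diameter of block $i$, then \eqref{eq:untrapped} gives
\[
\E\Bigl[T_W+\sum_i\Delta_i\Bigr]\ge\frac{m\mu r_0}{16}=\frac{\mu\ell}{64M}\ge\frac{2K\ell}{M^2}.
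\]
Lemma~\ref{lem:pieces} gives $\sum_i\Delta_i\le K(\Delta+\ell/M^2)$, and hence $\E[T_W+\Delta]\ge\ell/M^2$. In both cases the lower bound is at least $\ell/M^7$.
\end{proof}

\section{Fast rates without error bounds}
\label{sec:rates}

\subsection{Approximately normalized directions}

Consider a method of the form
\begin{equation}
x_{k+1}=\Exp_{x_k}(s_kw_k),\qquad
\Bigl\|w_k+\frac{\grad f(x_k)}{\|\grad f(x_k)\|}\Bigr\|\le\beta .
\label{eq:method}
\end{equation}
The direction $w_k$ may depend on $s_0,\dots,s_k$ in any way, but not on later steps. The inequality is required only when $x_k\in\B(o,6r)$ and the gradient is nonzero. Put $A_n=(4n+7)14^n$.

\begin{theorem}[Random step lengths]
\label{thm:main}
There is a geometric constant $C\ge1$ such that, for all integers $J,Q\ge2$, there is a random list $(\hat s_k)$ of at most $CJ^{A_n}Q^n$ numbers in $(0,1]$ with the following property. Suppose that Assumption~\ref{ass} holds, $\B(o,6r)\subseteq\X$ with $6r\le R_0$, and $\B(o,r)$ contains $x_0$ and a minimizer $x^\star$. If $\beta\le1/(CJ^{A_n})$ and $s_k=r\hat s_k$, then with probability at least $1-1/J$ some iterate of \eqref{eq:method} satisfies
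\[
\|\grad f(x_k)\|\le LrQ^{-J}\qquad\text{and}\qquad\dist(x_k,x^\star)\le3r .
\]
\end{theorem}

\begin{proof}
Let $Z=\{x:\|\grad f(x)\|\le LrQ^{-J}\}$. For the analysis, freeze the iterate when it first enters $Z$. With $\nu$ from \eqref{eq:size}, put $\ell=\nu r/(8(1+GR_0))$. The map $\Log_o$ is bi-Lipschitz on $\mathcal B$. Hence a subset of $\B(o,4r)$ with mutual distances at least $\nu\ell/16$ has at most $H=C_1\nu^{-2n}$ points, where $C_1$ is geometric. Define
\[
t=\lceil2J(1+4H)/\nu\rceil,\qquad m=\lceil\zeta t(128/\nu)^2\rceil .
\]
The schedule $(s_k)$ consists of $t$ independent \emph{rounds}, each a copy of $\mathsf B_n[m,\ell]$. Since $J\le1/\nu$, it has at most $tmQ^n/\nu\le C_2\nu^{-4n-7}Q^n$ steps. For a sufficiently large geometric $C$, this is at most $CJ^{A_n}Q^n$, and the hypothesis on $\beta$ implies $\beta\le\nu/(64t)$.

\emph{Confinement.}
If $f(y)\le f(x_k)$, convexity gives $\ip{\grad f(x_k)}{\Log_{x_k}y}\le0$. For a step that stays in $\B(o,6r)$, the Hessian bound then gives
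\[
\dist(x_{k+1},y)^2\le(\dist(x_k,y)+\beta s_k)^2+4\zeta s_k^2 .
\]
We sum as in the derivation of \eqref{eq:fejer}. As long as the values of the iterates are at least $f(y)$, their distance to $y$ increases by at most
\begin{equation}
\omega:=\beta t\ell+2\ell\sqrt{\zeta t/m}\le\nu\ell/32 .
\label{eq:omega}
\end{equation}
Each step moves by at most $2\ell\le r$. Taking $y=x^\star$, induction shows that all iterates lie in $\B(x^\star,3r)\subseteq\B(o,4r)$.

Call a round \emph{wide} if its iterates have diameter greater than $\nu\ell/4$. Apply Lemma~\ref{lem:elem}(b) to the iterates between the starting points of two wide rounds, with $q$ an iterate of least value among them. By \eqref{eq:omega}, the two starting points are more than $\nu\ell/16$ apart. Thus at most $H$ rounds are wide.

\emph{One round.}
Condition on the start $z\notin Z$ of a round and on all earlier steps. Any schedule of length at most $\ell$ keeps the iterates in $\B(z,2\ell)\subseteq\B(o,6r)$. Identify this ball with $\Omega\subset T_z\M\cong\R^n$ through $\Log_z$. Set
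\[
u(x)=-\Gamma_x^z\grad f(x)/\|\grad f(x)\|\quad(x\notin Z),\qquad u(x)=0\quad(x\in Z).
\]
Put $\chi=2G\ell\le\nu/4$ and $\delta=\ell Q^{-J}$. By \eqref{eq:chart}, distances in the chart and on $\M$ agree within a factor of two. The same estimate gives \eqref{eq:D1} with error $2\chi$ and \eqref{eq:D3} with error $\beta+2\chi$. If $x,y\notin Z$ have chart distance at most $\delta$, then
\[
|u(x)-u(y)|\le\chi+\frac{2L\dist(x,y)}{\|\grad f(x)\|}\le\chi+\frac{4\ell}r .
\]
All three errors are at most $\nu$. Proposition~\ref{prop:speed} therefore applies with $W=\R^n$.

For this $W$ we have $T_W\le\ell$, and $T_W=0$ unless the round enters $Z$. The chart diameter $\Delta$ is at most $4\ell$, and at most $\nu\ell/2$ unless the round is wide. Hence, conditionally,
\[
\nu/2\le\Prob(\text{the round enters }Z)+4\,\Prob(\text{the round is wide}).
\]
Multiply by the indicator that the round starts outside $Z$, take expectations, and sum over the rounds. At most one round first enters $Z$, so
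\[
\tfrac12\nu t\,\Prob(Z\text{ is never reached})\le1+4H .
\]
By the choice of $t$, this probability is at most $1/J$.
\end{proof}

\begin{corollary}[Polylogarithmic complexity of normalized gradient descent]
\label{cor:polylog}
In the setting of Theorem~\ref{thm:main}, let $\beta=0$ and $0<\epsilon\le1/4$. There is a random schedule of $O(\log^{A_n}(1/\epsilon))$ steps, independent of $f$ and $L$, such that with probability at least $1-1/\log_2(1/\epsilon)$ some iterate satisfies $\|\grad f(x_k)\|\le\epsilon Lr$ and $h(x_k)\le3\epsilon Lr^2$. The implied constant is geometric.
\end{corollary}

\begin{proof}
Take $Q=2$ and $J=\lceil\log_2(1/\epsilon)\rceil$, and use $h(x)\le\|\grad f(x)\|\dist(x,x^\star)$.
\end{proof}

\begin{remark}[Quasiconvex objectives]
The proof of Theorem~\ref{thm:main} uses convexity only through the implication $f(y)\le f(x)\Rightarrow\ip{\grad f(x)}{\Log_xy}\le0$. Its gradient bound therefore also holds for geodesically quasiconvex objectives with Lipschitz gradient.
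\end{remark}

\subsection{Rates of arbitrary order for RFW}

The tolerance for $\beta$ in Theorem~\ref{thm:main} does not depend on $Q$. We can therefore keep the feasible set fixed and let $Q$ grow.

\begin{theorem}[Open-loop rate of arbitrary order]
\label{thm:rfw}
Let $p\ge1$, $J=\lceil(n+1)p\rceil$, and $\rho_p=(6CJ^{A_n})^{-2}$, with $C$ from Theorem~\ref{thm:main}. There is a random sequence $(\eta_k)$ in $(0,1]$, whose law depends only on $p$ and $\mathcal B$, with the following property. For every $\rho_p$-round problem satisfying Assumption~\ref{ass} and every $x_0\in\X$, RFW satisfies almost surely
\[
\min_{\lfloor k/2\rfloor\le j<k}h(x_j)\ \le\ \min_{\lfloor k/2\rfloor\le j<k}g_j\ =\ O(k^{-p}).
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho_p$ and $r=\rho R$. The sequence consists of independent epochs $i=2,3,\dots$. Epoch $i$ begins with the $i^n$ steps $2/(j+2)$, $0\le j<i^n$. It continues with the steps $\rho\hat s_j$, where $(\hat s_j)$ is the list of Theorem~\ref{thm:main} for $Q=i$.

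The function $h$ has a positive minimum on the compact set $\{x\in\X:\dist(o,x)\ge r\}$. By \eqref{eq:baseline}, there is a deterministic $i_0$ such that the first part of every epoch $i\ge i_0$ ends in $\B(o,r)$. In the second part, $\rho\hat s_jv=r\hat s_j(v/R)$ for each oracle output $v$. By Lemma~\ref{lem:round}, the update has the form \eqref{eq:method} with $\beta=6\sqrt\rho=1/(CJ^{A_n})$. Call epoch $i$ \emph{successful} if one of its iterates has gap at most $DLr\,i^{-J}$. By Theorem~\ref{thm:main}, each epoch $i\ge i_0$ is successful with conditional probability at least $1/2$, given the earlier epochs.

The probability that the $\lceil2\log_2i\rceil$ epochs starting with epoch $i\ge i_0$ all fail is at most $i^{-2}$. By the Borel--Cantelli lemma, this almost surely happens for only finitely many $i$.

Epoch $i$ has between $i^n$ and $(1+CJ^{A_n})i^n$ steps. The first epoch that starts at or after iteration $\lfloor k/2\rfloor$ thus has index $i=\Theta(k^{1/(n+1)})$. The $\lceil2\log_2i\rceil$ epochs starting there take $O(i^n\log i)=o(k)$ iterations. For all large $k$, they end before iteration $k$ and one of them is successful. The resulting gap is $O(k^{-J/(n+1)})=O(k^{-p})$.
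\end{proof}

\subsection{Comparison with the short step and line search}

Roundness does not by itself accelerate the short step. Let $\X$ be the Euclidean unit ball and $f(x)=|x|^b/b$ with $b>2$. This problem is $\rho$-round for every $\rho$. The short step $\eta_k=\min\{1,g_k/(\widehat L|v_k|^2)\}$ with $\widehat L\ge b-1$ gives $|x_{k+1}|=|x_k|-|x_k|^{b-1}/\widehat L$. For $x_0\ne0$, it follows that $h(x_k)=\Theta(k^{-b/(b-2)})$. This exponent tends to one as $b\to\infty$, while Theorem~\ref{thm:rfw} applies for every $p$.

Corollary~\ref{cor:polylog} can be compared with exact line search along the negative gradient. For $f(z,y)=\frac12(z^2+\lambda y^2)$ and $x_0=(\lambda,1)$, line search produces the classical zigzag
\[
x_k=\Bigl(\frac{1-\lambda}{1+\lambda}\Bigr)^k\bigl((-1)^k\lambda,\,1\bigr).
\]
With $\lambda=4\epsilon$, it needs $\Omega(1/\epsilon)$ iterations to reduce either the gradient norm or the error to $\epsilon$.

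\section{Necessity of a geometric condition}
\label{sec:lower}

An interior optimizer and an error bound do not suffice for Theorem~\ref{thm:rfw}. The following bound holds even for steps chosen with full knowledge of the problem.

\begin{theorem}[Lower bound for arbitrary step sizes]
\label{thm:lower}
Let $0<\theta<1/2$ and $b=1/\theta$. Consider
\[
\X=\operatorname{conv}\{(\pm2,1),(\pm1,-\tfrac18)\}\subset\R^2,\qquad
f(z,y)=\tfrac12z^2+\tfrac1b|y|^b,\qquad x_0=(2,1),
\]
with an oracle that returns vertices. The optimizer $0$ is interior, and $|x|\le c\,h(x)^\theta$ on $\X$ for some $c$. There is $c'>0$ such that, for every sequence $\eta_k\in[0,1]$,
\[
h(x_k)\ge c'(k+1)^{-1/(1-2\theta)}\qquad\text{for all }k.
\]
If $\sum_k\eta_k=\infty$, then also $\sum_kh(x_k)^{1-\theta}=\infty$. In that case $h(x_k)$ is not $O(k^{-p})$ for any $p>1/(1-\theta)$.
\end{theorem}

\begin{proof}
The error bound follows from $|y|\le(bh)^\theta$, $|z|\le\sqrt{2h}$, and boundedness of $h$. Put $V=y+|z|/4$, and mark the next iterate by a superscript $+$.

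If an upper vertex is selected, then $|z^+|\ge(1-\eta)|z|-2\eta$, so $V^+\ge(1-\eta)V+\eta/2$. If a lower vertex is selected, comparison of the oracle values gives $y\ge0$ and $|z|\le\frac98y^{b-1}$. Moreover $|z^+|\ge\eta-(1-\eta)|z|$, so $V^+\ge(1-\eta)(V-|z|/2)+\eta/8$. In both cases,
\begin{equation}
V^+\ge(1-\eta)\bigl(V-\tfrac9{16}\max\{y,0\}^{b-1}\bigr)+\eta/8 .
\label{eq:V}
\end{equation}

Let $U=\min\{V,1\}$, so that $U_0=1$. If $U>0$, then $\max\{y,0\}\le U$, and \eqref{eq:V} gives
\[
U^+\ge\min\bigl\{U(1-\tfrac9{16}U^{b-2}),\ \tfrac18\bigr\}>0 .
\]
There is $C_b$ with $(1-t)^{2-b}\le1+C_bt$ on $[0,9/16]$. Hence $(U^+)^{2-b}\le\max\{U^{2-b}+C_b,8^{b-2}\}$, and $U_k^{2-b}\le8^{b-2}+C_bk$. Either $y\ge U/2$ or $|z|\ge2U$, so $h\ge(U/2)^b/b$. This proves the first bound, since $b/(b-2)=1/(1-2\theta)$.

Suppose that $\sum_kh(x_k)^{1-\theta}<\infty$. Then $V_k\to0$ and $\sum_k|y_k|^{b-1}<\infty$. For large $k$, \eqref{eq:V} gives $\eta_k/16\le V_{k+1}-V_k+|y_k|^{b-1}$. Summation yields $\sum_k\eta_k<\infty$.
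\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On nearly round problems of fixed dimension, step sizes drawn in advance give RFW any prescribed polynomial order without an error bound. For normalized gradient descent, the same construction has polylogarithmic complexity. On general feasible sets, no choice of steps improves on the short-step exponent.

Three questions remain open. Our proof samples directions at random times, and we do not know whether a deterministic schedule can give the same rates. The exponent $A_n$ is exponential in the dimension and is unlikely to be optimal. Finally, our theorems leave undecided the case of a ball, or a strongly convex set, whose interior optimizer is far from the center.

\appendix
\section{A length lemma for perturbed descent sequences}
\label{app}

For $\omega=0$ and nonincreasing levels, the following statement is the discrete form of the length bound for self-contracted curves \cite{MP,DDDL}. Here the levels may move in both directions, and the errors enter linearly.

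\begin{lemma}[Length under additive errors]
\label{lem:length}
Let $z_0,\dots,z_m\in\R^n$, $c_0,\dots,c_m\in\R$, and $\omega\ge0$. Suppose that, for $1\le i\le m$ and $0\le j\le m$,
\begin{equation}
c_j\le c_i\ \Longrightarrow\ |z_i-z_j|\le|z_{i-1}-z_j|+\omega .
\label{eq:P}
\end{equation}
Then $\sum_{i=1}^m|z_i-z_{i-1}|\le K_n(\diam\{z_i\}+m\omega)$, where $K_n$ depends only on $n$.
\end{lemma}

\begin{proof}
Call $c_i$ the level of $z_i$, and write $\xi_i=z_i-z_{i-1}$. A \emph{stretch} is a consecutive subsequence, and it inherits \eqref{eq:P}. For a stretch and a subspace $W$, put $\len=\sum|\xi_i|$ and $E=\sum(\omega+|P_{W^\perp}\xi_i|)$, where the sums run over its increments. We prove by induction on $d=\dim W$ that
\begin{equation}
\len\le K_d(\diam+E).
\label{eq:ind}
\end{equation}
This holds for $d=0$ with $K_0=1$, and the case $d=n$ is the lemma. Let $d\ge1$ and $\gamma=1/(4K_{d-1})$, where $K_{d-1}\ge1$.

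\emph{Windows.}
Call a stretch \emph{one-sided} if there is a unit vector $e\in W$ with $\ip{\xi_i}e\ge-\gamma|\xi_i|-\omega$ for all its increments. For such a stretch, $\sum|\ip{\xi_i}e|\le\diam+2\gamma\len+2E$. The induction hypothesis for $W\cap e^\perp$ gives $\len\le K_{d-1}(2\diam+3E)+\len/2$, and so $\len\le6K_{d-1}(\diam+E)$.

Cut the sequence into windows $1,\dots,t$. End each window as soon as it ceases to be one-sided, and start the next at its last point. Only window $t$ can be one-sided. Let $r_a$ be the diameter of window $a$, and let $E_{a,b}$ be the value of $E$ on windows $a,\dots,b$. Removing the last increment of a window leaves a one-sided stretch. Hence window $a$ has $\len\le7K_{d-1}(r_a+E_{a,a})$, and it remains to bound $\sum_ar_a$.

\emph{Confinement.}
Let $a<t$ and $a\le b\le t$, and let $q$ be a point of least level in window $a$. We claim that every point $y$ of windows $a,\dots,b$ satisfies
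\begin{equation}
|y-q|\le\tfrac4\gamma(r_a+E_{a,b}).
\label{eq:conf}
\end{equation}
First let the level of $y$ be at most that of $q$. Suppose that $P_W(y-q)\ne0$, and let $e$ be the unit vector along it. Window $a$ is not one-sided, so it has an increment with $\ip{\xi_i}e<-\gamma|\xi_i|-\omega$. If $y\ne z_{i-1}$, let $e'$ be the unit vector along $y-z_{i-1}$. By \eqref{eq:P},
\[
|y-z_{i-1}|-\ip{\xi_i}{e'}\le|y-z_i|\le|y-z_{i-1}|+\omega .
\]
Thus $\ip{\xi_i}{e'}\ge-\omega$, and $|e-e'|>\gamma$. In all cases, Lemma~\ref{lem:elem}(a) gives $|y-q|\le\frac3\gamma(r_a+E_{a,b})$. The first point of window $a$ also satisfies this bound. By \eqref{eq:P}, an increment that ends above the level of $q$ increases the distance to $q$ by at most $\omega$. These increases total at most $E_{a,b}$, which proves \eqref{eq:conf}.

\emph{Grouping the windows.}
Start a group at $a=1$. Let $b>a$ be the first index with $r_b\le r_a/2$ or $E_{a,b}>r_a/16$, and let $b=t+1$ if there is none. The group consists of windows $a,\dots,b-1$, and the next group starts at $b$ if $b\le t$.

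Suppose that a group has more than one window. Then $r_a>0$ and $E_{a,b-1}\le r_a/16$, and all its windows have diameter greater than $r_a/2$. By \eqref{eq:conf}, they lie in a ball of radius $5r_a/\gamma$. Apply Lemma~\ref{lem:elem}(b) to the stretch between the first points of two of these windows, with a point of least level and error $r_a/16$. It shows that those first points are more than $r_a/8$ apart. The group therefore has at most $(1+80/\gamma)^n$ windows. Consequently, the diameters in any group sum to at most
\[
\tfrac{10}\gamma(1+80/\gamma)^n\,r_a .
\]

If $b\le t$, then either $r_b\le r_a/2$, or $r_a<16E_{a,b}$ and \eqref{eq:conf} gives $r_b\le\frac{136}\gamma E_{a,b}$. Let $S$ be the sum of $r_a$ over the first windows of all groups. Each window occurs in at most two of the terms $E_{a,b}$, so $S\le r_1+S/2+\frac{272}\gamma E$. Since $r_1\le\diam$, the sum $\sum_ar_a$ is at most a multiple of $\diam+E$, with a factor depending only on $n$ and $K_{d-1}$. This proves \eqref{eq:ind}.
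\end{proof}

\end{document}
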